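# Sharp Error Bounds for Kernelized Attention with Positive Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized attention replaces the softmax kernel by an average of $m$ positive random features. For a query and $n$ keys of norm at most $R$, Luo et al. proved that $m=O(ne^{4R^2}/(\varepsilon^2\delta))$ features give $\ell_1$ error $\varepsilon$ with probability $1-\delta$. We determine the worst-case error of this estimator up to absolute constants, for all $m,n,d\ge2$, all $R\ge1$ and all $\delta$ below an absolute constant. Here $d$ is the query dimension, and arbitrary positional biases are allowed. For a fixed input, the sequence length plays no role, the factor $e^{4R^2}$ becomes $e^{2R^2+\Theta(R)}$ at fixed accuracy, and the cost of confidence is $\exp(2R\sqrt{2\log(1/\delta)})$. We also determine, again up to absolute constants, the error when one draw of the features must serve all inputs simultaneously. For $R=o(\sqrt d)$, this guarantee takes $\exp((2+o(1))R\sqrt d)$ features. In particular, normalizing queries and keys gives a dimension-free guarantee for each input, but $\exp((2+o(1))\sqrt d)$ features are needed to cover all of them.

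## 1 Introduction

Positive Random Features (PRF) [2] factorize the softmax kernel and make attention linear in the sequence length. Luo et al. [1] combined them with relative positional encoding (RPE) and studied how many features are needed. Their Theorem 3 states that
$$m=\Theta\!\left(\frac{n\exp(4R^2)}{\varepsilon^2\delta}\right)\tag{1}$$
features suffice to approximate the attention distribution of one query over $n$ keys. The proof uses Chebyshev's inequality and a union bound. It does not show that any factor in (1) is necessary. It also requires the input to be independent of the features, which fails when a model is trained with its features held fixed.

Later work has mostly concerned the unnormalized kernel. Likhosherstov et al. [3, 4] designed features of smaller variance. In [3] they prove uniform convergence for bounded features, and point out that only second-moment bounds were available for the unbounded PRF. Otsuka et al. [5] found the minimax mean squared error of unbiased kernel estimates. Zheng et al. [6] related PRF attention to importance sampling.

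The closest results to ours come from probability. A single PRF estimate is a mean of lognormal variables, whose limit theory is known [8]. Applied to this mean, the theorem of Chatterjee and Diaconis [7] gives the threshold $\log m=2R^2+O(R)$ at constant accuracy and confidence. That leading exponent is therefore due to this earlier work. These results do not give the order of the attention error at finite $m$, and they do not cover inputs that depend on the features.

In this paper, we prove matching upper and lower bounds in both settings. For a fixed input, the error is a sum of three explicit terms, each attained with two distinct keys. For all inputs simultaneously, the same formula holds after two of its parameters are changed.

Separating a truncated sum from its largest terms is a classical method, for scalar sums [9] and for empirical covariance matrices [10]. Sharp uniform bounds are also known for random tensors of fixed order [11]. For exponential features, the difficulty is to keep the constants independent of $R$ and $d$. We find a truncation level that only a bounded number of features exceed in any direction, and that is still low enough for Bernstein's inequality to be sharp.

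## 2 Preliminary

### 2.1 Kernelized Attention with Relative Positional Encoding

Let $w_1,\dots,w_m$ be independent $N(0,I_d)$ vectors. The PRF map is
$$\phi(x)=m^{-1/2}e^{-\|x\|^2/2}\,(e^{w_1\cdot x},\dots,e^{w_m\cdot x}).$$
An *input* $I$ consists of a query $q$, keys $k_1,\dots,k_n$, all of norm at most $R$, and real biases $b_1,\dots,b_n$. The biases represent one row of the RPE matrix. The exact and approximate attention distributions and the error are
$$A_j\propto e^{q\cdot k_j+b_j},\qquad \hat A_j\propto e^{b_j}\,\phi(q)\cdot\phi(k_j),\qquad \mathrm{Err}(I)=\|A-\hat A\|_1 .$$
Bound (1) concerns the case $b=0$. Put
$$X_u(w)=e^{w\cdot u-\|u\|^2/2},\qquad Z(u)=\frac1m\sum_{i=1}^mX_u(w_i).$$
Then $\mathbb EZ(u)=1$ and $\phi(q)\cdot\phi(k)=e^{q\cdot k}Z(q+k)$.

### 2.2 Two Measures of Approximation Error

Let $\mathrm{Quant}_\delta(Y)=\inf\{\varepsilon:\Pr(Y>\varepsilon)\le\delta\}$. Define
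$$e_{\rm fix}=\sup_{I\text{ with }n\text{ keys}}\mathrm{Quant}_\delta(\mathrm{Err}(I)),\qquad 
e_{\rm all}=\mathrm{Quant}_\delta\Big(\sup_I\mathrm{Err}(I)\Big),$$
where the second supremum runs over inputs of every length. The sample complexity $m_{\rm fix}$ is the least $m_0$ such that $e_{\rm fix}\le\varepsilon$ for all $m\ge m_0$. We define $m_{\rm all}$ in the same way.

The standard normal density, distribution function and upper tail are $\psi$, $\Phi$ and $\Psi=1-\Phi$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

## 3 Approximation Error of Kernelized Attention

We first treat a fixed input, then all inputs at once, and finally compare the resulting sample complexities. The proofs are in Appendix A. Both results start from the following lemma.

**Lemma 1 (Reduction to relative error).** For every input,
$$\mathrm{Err}(I)\le2\sum_jA_j\,|Z(q+k_j)-1|.$$
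Conversely, for every $u$ with $\|u\|\le2R$ there is an input with $b=0$ such that $\mathrm{Err}(I)\gtrsim\min\{1,|Z(u)-1|\}$.

### 3.1 Three Terms Determine the Error on a Fixed Input

Set
$$\sigma=2R,\quad L=\log\frac1\delta,\quad t=\Psi^{-1}\!\left(\frac1m\right),\quad \lambda(y)=e^{\sigma y-\sigma^2/2},\quad v=e^{\sigma^2}\Phi(t-2\sigma).$$
Given two further parameters $p$ and $r$, define
$$B=\Psi(t-\sigma),\qquad V=\sqrt{\frac{pv}{m}},\qquad J=\frac{\lambda(r)}m.\tag{2}$$

**Theorem 2 (Error on a fixed input).** There is an absolute constant $\delta_0>0$ with the following property. Let $m,n,d\ge2$, $R\ge1$ and $0<\delta\le\delta_0$. In (2), take
$$p=L,\qquad \Psi(r)=\delta/m .$$
Then
$$e_{\rm fix}\asymp\min\{1,\;B+V+J\}.$$
The upper bound holds for all $\delta\le1/2$. The lower bound is attained with $b=0$ and only two distinct keys.

The term $B$ is the part of the kernel carried by features too rare to be sampled. The term $V$ is the Gaussian fluctuation of the remaining features, and $J$ is the contribution of one unusually large feature.

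**Corollary 3 (Sample complexity of approximation).** Let $R\ge1$ and $\varepsilon,\delta\in(0,1/2]$. Put $\eta=c\varepsilon$ for a small absolute constant $c$, and
$$M_1=\frac1\eta\exp\left(2R^2+2R\sqrt{2\log\frac1{\eta\delta}}\right),\qquad M_2=\frac{e^{4R^2}}{\eta^2}\log\frac1\delta .$$
If $m\ge\max\{M_1,M_2\}$, then every input satisfies $\Pr(\|A-\hat A\|_1\ge\varepsilon)\le\delta$. If $\eta\delta\ge e^{-2R^2}$, then $m\ge M_1$ suffices.

Both $M_1$ and $M_2$ are at most $e^{4R^2}/(\eta^2\delta)$. For $M_1$ this follows from the arithmetic–geometric mean inequality. Thus Corollary 3 implies (1) with the factor $n$ removed. Inputs with $R<1$ are covered by taking $R=1$. To control all $n$ rows of an attention matrix, replace $\delta$ by $\delta/n$. For fixed $R$ this costs a factor $n^{o(1)}$.

### 3.2 The Same Formula Holds for All Inputs Simultaneously

An input chosen after the features can align itself with the longest $w_i$. It can also select the direction in which the other features fluctuate most. These two effects change $r$ and $p$, respectively.

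**Theorem 4 (Error on all inputs).** Let $m,d\ge2$, $R\ge1$ and $0<\delta\le\delta_0$. In (2), take
$$p=L+d\log(2R),\qquad \Pr(\|w_1\|>r)=\delta/m .$$
Then
$$e_{\rm all}\asymp\min\{1,\;B+V+J\}.$$
The upper bound holds for all $\delta\le1/2$. The lower bound holds even if the supremum is restricted to $b=0$.

### 3.3 Normalization Does Not Give a Dimension-Free Uniform Guarantee

**Corollary 5 (Limiting regimes).** Let $\varepsilon$ and $\delta$ be below suitable absolute constants. In each limit below the other parameters are fixed, and the constants in $\Theta$ may depend on them.

(a) As $R\to\infty$, $\ \log m_{\rm fix}=2R^2+\Theta(R)$.

(b) As $\delta\to0$, $\ m_{\rm fix}=\Theta\big(\exp(2R\sqrt{2\log(1/\delta)})\big)$.

(c) As $\varepsilon\to0$, $\ m_{\rm fix}\asymp e^{4R^2}L/\varepsilon^2$ and $m_{\rm all}\asymp e^{4R^2}(L+d\log(2R))/\varepsilon^2$.

(d) As $d\to\infty$ with $1\le R=o(\sqrt d)$, $\ \log m_{\rm all}=(2+o(1))R\sqrt d$.

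Luo et al. propose normalizing queries and keys, which sets $R=1$. By Corollary 3, the number of features needed for a fixed input is then independent of $n$, $d$ and the positional encoding. By (d), the number needed for all inputs is $\exp((2+o(1))\sqrt d)$. The inputs that force this bound have unit-norm queries and keys, so normalization does not exclude them. This is a worst-case statement, and we do not claim that training finds such inputs.

## 4 Conclusion

We determined the error of PRF attention up to absolute constants, for a fixed input and for all inputs at once. The lower bounds concern the independent Gaussian features analyzed in [1], with $R\ge1$ and $\delta\le\delta_0$. They do not apply to other feature maps. Finding the corresponding formulas for orthogonal and spherical features is a natural next step.

## A Proofs

Throughout, $w\sim N(0,I_d)$, $g$ is standard normal, and the $\epsilon_i$ are independent uniform signs. We write $\|\cdot\|_{L^s}$ for the moment norm of a random variable.

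### A.1 Standard Tools

We use the elementary bounds $y\le\psi(y)/\Psi(y)\le y_++1$. They give
$$\Psi(y+z)\le\Psi(y)e^{-yz-z^2/2}\qquad(z\ge0).\tag{3}$$
We also use $\Psi(y)\lesssim\psi(y)/(1+y)$ for $y\ge0$, and the following published results.

**(T1) Gaussian isoperimetry [12].** If $F$ is 1-Lipschitz and $\Pr(F(w)>a)\le\Psi(y)$, then $\Pr(F(w)>a+z)\le\Psi(y+z)$ for all $z\ge0$.

**(T2) Medians [13, 14].** The median of a convex function of $w$ is at most its mean. The median of $\|w\|^2$ is at least $d-1$.

**(T3) Bernstein's inequality [12].** Let $\xi_i$ be i.i.d. with $\mathbb E|\xi_i|^k\le k!\,\nu\beta^{k-2}$ for all integers $k\ge2$. Then for $s\ge1$,
$$\Big\|\frac1m\sum_i(\xi_i-\mathbb E\xi_i)\Big\|_{L^s}\lesssim\sqrt{\frac{s\nu}m}+\frac{s\beta}m .$$

**(T4) Rademacher sums [15].** Let $\mathcal K(\alpha,y)=\max\{\alpha\cdot z:\|z\|_\infty\le1,\ \|z\|_2\le y\}$. For an absolute constant $c_0>0$ and all $y>0$,
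$$\Pr\Big(\sum_i\epsilon_i\alpha_i\ge c_0\mathcal K(\alpha,y)\Big)\ge c_0e^{-y^2/c_0}.$$

**(T5) Sudakov minoration for signs [16].** Let $T\subset\mathbb R^m$ be finite, with pairwise Euclidean distances at least $a$ and all coordinates bounded in absolute value by $\beta$. Then
$$\mathbb E\max_{\alpha\in T}\sum_i\epsilon_i\alpha_i\gtrsim\min\{a\sqrt{\log|T|},\ a^2/\beta\}.$$

### A.2 Proof of Lemma 1

Put $Z_j=Z(q+k_j)$ and $\bar Z=\sum_jA_jZ_j$. Then $\hat A_j=A_jZ_j/\bar Z$, so
$$\sum_j|\hat A_j-A_jZ_j|=|1-\bar Z|\le\sum_jA_j|Z_j-1|.$$
The triangle inequality gives the first claim.

For the converse, take $q=k_1=u/2$ and $\lceil e^{\|u\|^2/2}\rceil$ further keys equal to $-u/2$. Then $A_1\in[1/3,1/2]$. Since $Z(0)=1$,
$$\mathrm{Err}(I)=\frac{2A_1(1-A_1)|Z(u)-1|}{1+A_1(Z(u)-1)}\gtrsim\min\{1,|Z(u)-1|\}.\qquad\square$$

### A.3 The Truncation Level

If $t<\sigma$, then $B>1/2$, and both upper bounds follow from $\mathrm{Err}\le2$. The lower bounds in that case are treated at the end of A.5. Elsewhere in A.3–A.7 we assume
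$$t\ge\sigma\ge2,\qquad\delta\le1/2 .$$
In this subsection, $(p,r)$ is the pair from Theorem 2 (the *fixed case*) or from Theorem 4 (the *uniform case*). In both cases $r>t$. By (T1) and (3), every 1-Lipschitz $F$ satisfies
$$\Pr(F>a)\le1/m\ \Longrightarrow\ \Pr(F>a+z)\le e^{-\sigma z}\Pr(F>a)\qquad(z\ge0).\tag{4}$$

We truncate halfway between $t$ and $r$. Define
$$G=r-t,\qquad Q=r^2-t^2,\qquad x=t+G/2,\qquad\Lambda=\lambda(x),$$
$$f_u=\min\{X_u,\Lambda\},\qquad Y(u)=\frac1m\sum_i\big(f_u(w_i)-\mathbb Ef_u\big).$$
If $u=a\theta$ with $\|\theta\|=1$ and $0\le a\le\sigma\le y$, then
$$w\cdot\theta\le y\ \Longrightarrow\ X_u(w)\le\lambda(y).\tag{5}$$

**Lemma 6 (Truncated moments).** Let $v(a)=e^{a^2}\Phi(t-2a)$. Then $v=v(\sigma)\ge1/4$, and $v(a)\le e^4v$ for $0\le a\le\sigma$. For $\|u\|\le\sigma$,
$$\mathbb E(X_u-f_u)\le B,\qquad\mathbb Ef_u^2\le\bar v:=e^4v+\Lambda^2/m .$$

*Proof.* Write $u=a\theta$ and $g=w\cdot\theta$. Completing the square gives
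$$\mathbb E[X_u;g\le t]=\Phi(t-a),\qquad\mathbb E[X_u^2;g\le t]=v(a).$$
Hence $v\ge\Phi(t-\sigma)^2\ge1/4$. Moreover,
$$(\log v)'(a)=2a-2\frac{\psi(2a-t)}{\Psi(2a-t)}\ge2\min\{a,t-a\}-2 .$$
On $[0,\sigma]$, the right side is at least $-2$ and is negative on a set of length at most $2$. So $v(a)\le e^4v$. By (5), $f_u=X_u$ on $\{g\le t\}$. Splitting according to this event gives the last two bounds. $\square$

**Lemma 7 (The gap between $t$ and $r$).** In both cases $Q\ge L$. In the uniform case, also
$$Q\gtrsim d\log(1+r/\sqrt d)\gtrsim d .$$
In both cases, $p\Lambda/m\lesssim V+J$.

*Proof.* We have
$$\Psi(t)/\Psi(r)\le\exp\int_t^r(y+1)\,dy\le e^Q .$$
In the fixed case, this says $Q\ge L$.

In the uniform case, put $\kappa=(d-1)/2$ and write $\|w\|^2=g^2+S$ with $S\sim\chi^2_{d-1}$ independent of $g$. By (3), $e^{y^2/2}\Psi(y)$ is decreasing. Therefore
$$\delta\Psi(t)=\Pr(\|w\|>r)\ge2\,\mathbb E\big[\Psi(\sqrt{r^2-S});S\le r^2\big]\ge2\Psi(r)\,\mathbb E[e^{S/2};S\le r^2].$$
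The last expectation is $(2\pi)^{-\kappa}$ times the volume of a ball of radius $r$ in $\mathbb R^{d-1}$, so it equals $(r^2/2)^\kappa/\Gamma(\kappa+1)$. Also
$$\Gamma(\kappa+1)\le2\max_{y>0}y^\kappa e^{-y/2}=2(2\kappa/e)^\kappa .$$
It follows that
$$Q\ge L+\frac{d-1}2\log\frac{er^2}{2(d-1)} .$$
By (T2), $r^2\ge d-1$. Since $e/2>1$, the last term is $\gtrsim d\log(1+r/\sqrt d)\gtrsim d$. In addition, $d\log(1+r/\sqrt d)\ge\log(1+r)\ge\log\sigma$. Thus $p\lesssim Q^2$ in both cases.

For the last claim, observe that
$$\Lambda/m=Je^{-\sigma G/2}=\lambda(t)e^{\sigma G/2}/m .$$
If $e^{\sigma G/2}\ge p$, then $p\Lambda/m\le J$. Otherwise $p>1$ and $G<2\sigma^{-1}\log p$, so
$$\sqrt p\lesssim Q=2tG+G^2\le4(t/\sigma)\log p+\log^2p\lesssim(t/\sigma)p^{1/6}.$$
Hence $p\lesssim(t/\sigma)^3$. If $t\le3\sigma$, then $p\lesssim1$ and again $p\Lambda/m\lesssim J$. If $t>3\sigma$, we use $v\ge e^{\sigma^2}/2$, $m\ge e^{t^2/2}$ and $\Lambda\le p\lambda(t)$ to get
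$$\frac{p\Lambda}{mV}\lesssim p^{3/2}e^{-(t-2\sigma)^2/4}\lesssim t^{9/2}e^{-t^2/36}\lesssim1 .\qquad\square$$

Put $s=4p$ and $H=\sqrt{p\bar v/m}+p\Lambda/m$. Lemmas 6 and 7 and (T3) give
$$\|Y(u)\|_{L^s}\lesssim H\lesssim V+J\qquad(\|u\|\le\sigma).\tag{6}$$
By Markov's inequality, a random variable exceeds $4e$ times its $L^s$ norm with probability at most $\delta/4$.

### A.4 Proof of Theorem 2: Upper Bound

Put $u_j=q+k_j$ and $\bar X=\sum_jA_jX_{u_j}$. We first show that this mixture has essentially no heavier tail than a single extreme component:
$$\Pr(\bar X(w)>2\lambda(y))\le\Psi(y)\qquad(y\ge\sigma).\tag{7}$$
This is a Lipschitz analogue of the improvements of Markov's inequality in [17, 18].

The gradient of $\log\bar X$ is a convex combination of the $u_j$, so $F=\sigma^{-1}\log\bar X$ is 1-Lipschitz. Suppose (7) fails, and define $a$ by $e^{\sigma a}=2\lambda(y)$. By (T1), $\Pr(F>a-z)>\Psi(y-z)$ for all $z\ge0$. So $F$ stochastically dominates $a+\min\{g-y,0\}$. This gives the contradiction
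$$1=\mathbb E\bar X>2\lambda(y)\,\mathbb E[e^{\sigma(g-y)};g\le y]=2\Phi(y-\sigma)\ge1 .$$

Now let $W=\sum_jA_j(X_{u_j}-f_{u_j})$ and $W'=\min\{W,2\Lambda\}$. Then $0\le W\le\bar X$ and $\mathbb EW\le B$. We have
$$\sum_jA_j|Z(u_j)-1|\le B+\sum_jA_j|Y(u_j)|+\frac1m\sum_iW'(w_i)+\frac1m\sum_i(W-W')(w_i).$$

By Minkowski's inequality and (6), the second term has $L^s$ norm $\lesssim H$. Since $\mathbb EW'^2\le2\Lambda B$, (T3) bounds the $L^s$ norm of the third term by a constant times
$$B+\sqrt{p\Lambda B/m}+p\Lambda/m\lesssim B+H.$$
So both terms are $\lesssim B+V+J$ outside an event of probability $\delta/2$.

An index $i$ contributes to the last term only if $\bar X(w_i)>2\Lambda$. By (7) and (3), this has probability at most $\Psi(x)\le e^{-Q/8}/m$. The probability that at least $24$ indices contribute is therefore at most $e^{-3Q}\le\delta^3\le\delta/4$. Applying (7) at $y=r+\sigma^{-1}\log4$ shows that $\max_i\bar X(w_i)\le8\lambda(r)$ outside an event of probability $\delta/4$. Off these two events, the last term is at most $192J$. Lemma 1 completes the proof. $\square$

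### A.5 Proof of Theorem 2: Lower Bound

We take $\delta_0\le1/64$ and decrease it when necessary. To prove $e_{\rm fix}\ge a$, it suffices to find an input with $\Pr(\mathrm{Err}\ge a)>\delta$.

**Two-key inputs.** Suppose $q\cdot k=q\cdot k'$. Take $b=0$, with $\lfloor n/2\rfloor$ copies of $k$ and the remaining keys equal to $k'$. The total weight $\alpha$ of $k$ lies in $[1/3,1/2]$. With $Z=Z(q+k)$ and $Z'=Z(q+k')$,
$$\mathrm{Err}=\frac{2\alpha(1-\alpha)|Z-Z'|}{\alpha Z+(1-\alpha)Z'}\ge\frac23\cdot\frac{|Z-Z'|}{Z+Z'}.\tag{8}$$
For $0<h\le1$, the *symmetric pair of width $h$* is
$$q=Re_1,\qquad k_\pm=\sqrt{R^2-h^2}\,e_1\pm he_2 .$$
The vectors $u_\pm=q+k_\pm$ are at distance $2h$. Their common norm $a$ satisfies $\sigma^2-2h^2\le a^2\le\sigma^2$. We abbreviate $X_{u_\pm}$, $f_{u_\pm}$ and $Z(u_\pm)$ to $X_\pm$, $f_\pm$ and $Z_\pm$. Changing the sign of $w\cdot e_2$ exchanges $X_+(w)$ and $X_-(w)$.

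More generally, suppose $\|u\|=\|u'\|=a$ and $\|u-u'\|=\ell$. With $\theta=u/a$, we can write $u'=(a-\ell^2/(2a))\theta+z$, where $z\perp\theta$. Hence
$$w\cdot z\le0\ \Longrightarrow\ X_{u'}(w)\le X_u(w)\exp\Big(-\frac{\ell^2\,w\cdot\theta}{2a}\Big).\tag{9}$$

**Step 1: the term $J$.** Define $r'$ by $\Psi(r')=16\delta/m$. Then $r'\ge t$, and $\lambda(r')\ge\lambda(r)/16$ by (4). Use the symmetric pair with $h^2=\sigma/r'$, so that $a\ge a^2/\sigma\ge\sigma-2/r'$. Take $u=u_+$ and $u'=u_-$ in (9).

Call $w$ *special* if $w\cdot\theta>r'$ and $w\cdot z\le0$. This has probability $8\delta/m$. A special $w$ satisfies
$$X_+(w)\ge e^{-2}\lambda(r'),\qquad X_-(w)\le e^{-2}X_+(w).\tag{10}$$
Let $E_i$ be the event that $w_i$ is special and
$$\sum_{l\ne i}(X_+-X_-)(w_l)\ge0,\qquad\sum_{l\ne i}(X_++X_-)(w_l)\le8m .$$
Given $w_i$, these two inequalities hold together with probability at least $1/2-1/4$, by symmetry and Markov's inequality. Bonferroni's inequality gives
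$$\Pr\Big(\bigcup_iE_i\Big)\ge2\delta-\tfrac12(8\delta)^2>\delta .$$
On $E_i$, put $y=X_+(w_i)/m\gtrsim J$. Then $Z_+-Z_-\ge y/2$ and $Z_++Z_-\le2y+8$. By (8), $e_{\rm fix}\gtrsim\min\{1,J\}$.

**Step 2: a separation estimate.** This step applies in both the fixed and the uniform case. Assume $V\ge J$. Lemma 7 then gives
$$\Lambda\lesssim mV/p=\sqrt{mv/p}.\tag{11}$$
Let $\|u\|=\|u'\|=a$ with $\sigma^2-2\le a^2\le\sigma^2$, and let $\|u-u'\|\ge1$. On the event $\{a/2\le w\cdot\theta\le t,\ w\cdot z\le0\}$, (5) and (9) give $f_u=X_u$ and $f_{u'}\le e^{-1/4}X_u$. Since $w\cdot z$ is independent of $w\cdot\theta$,
$$\mathbb E(f_u-f_{u'})^2\gtrsim e^{a^2}\big(\Phi(t-2a)-\Psi(3a/2)\big).$$
By (3), $a^2\ge2$ and $t\ge a$, we have $\Psi(3a/2)\le\Psi(a)/2\le\Phi(t-2a)/2$. So the expectation is $\gtrsim v(a)\ge e^{-2}v$. Apply the multiplicative Chernoff bound to the variables $(f_u-f_{u'})^2(w_i)\in[0,\Lambda^2]$ and use (11). For an absolute constant $c_1>0$,
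$$\Pr\Big(\sum_i(f_u-f_{u'})^2(w_i)<c_1mv\Big)\le e^{-c_1p}.\tag{12}$$

**Step 3: the term $V$.** By Step 1, we may assume $V\ge J$. Use the symmetric pair with $h=1$, and put
$$\alpha_i=\frac{|X_+-X_-|(w_i)}m\ \ge\ \beta_i=\frac{|f_+-f_-|(w_i)}m .$$
For small $\delta_0$, (12) and Markov's inequality show that the event
$$\|\beta\|_2^2\ge c_1v/m,\qquad Z_++Z_-\le8$$
has probability at least $1/2$. This event is determined by the unordered pairs $\{X_+(w_i),X_-(w_i)\}$. Given these pairs, $Z_+-Z_-$ is distributed as $\sum_i\epsilon_i\alpha_i$.

By (11), $\|\beta\|_\infty\le\Lambda/m\lesssim V/p$. Take $y^2=c_0L/2$ and choose a multiple of $\beta$ in the definition of $\mathcal K$. On the event above,
$$\mathcal K(\alpha,y)\ge\min\big\{y\|\beta\|_2,\ \|\beta\|_2^2/\|\beta\|_\infty\big\}\gtrsim V .$$
By (T4) and (8), $\mathrm{Err}\gtrsim V$ with probability at least $c_0\sqrt\delta/2$. This exceeds $\delta$ for small $\delta_0$.

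**Step 4: the term $B$.** By Steps 1 and 3, we may assume $B\ge C_1(V+J)$ for a large constant $C_1$.

Fix $u=a\theta$ with $a\le\sigma$, and split the sum $Z(u)$ according to $g_i=w_i\cdot\theta$. The part with $g_i\le t$ has mean $\Phi(t-a)$ and variance at most $v(a)/m\lesssim V^2$. By (5), the part with $t<g_i\le r$ has mean at most $J$. The remaining part is empty with probability at least $1-\delta$. Chebyshev's and Markov's inequalities give
$$\Pr\big(|Z(u)-\Phi(t-a)|\le C(V+J)\big)\ge7/8.\tag{13}$$

Put $\rho=t-\sigma$ and $y=1/(1+\rho)$. Choose
$$q=Re_1,\qquad k=(R-y)e_1,\qquad k'=k+\sqrt{R^2-(R-y)^2}\,e_2 .$$
Then $q\cdot k=q\cdot k'$. The norms of $q+k$ and $q+k'$ are $a=\sigma-y$ and $a'=\sqrt{\sigma^2-\sigma y}$. Thus $a'-a\ge y(\sigma-y)/(2\sigma)\ge y/4$, and
$$\Phi(t-a)-\Phi(t-a')\ge\frac y4\,\psi(\rho+y)\gtrsim\frac{\psi(\rho)}{1+\rho}\gtrsim B .$$
For large $C_1$, (13) gives $Z-Z'\gtrsim B$ and $Z+Z'\le3$ with probability at least $3/4$. By (8), $e_{\rm fix}\gtrsim B$. This proves the theorem when $t\ge\sigma$.

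**Step 5: the case $t<\sigma$.** We must show $e_{\rm fix}\gtrsim1$. The quantity $e_{\rm fix}$ is nondecreasing in $R$. If $t\ge2$, apply the case already proved with radius $t/2$, for which $B=1/2$. If $t<2$, then $m<1/\Psi(2)$ takes finitely many values. For the symmetric pair with radius $1$ and $h=1$, the right side of (8) is almost surely positive, and its law depends only on $m$. Its median is therefore bounded below by an absolute constant. $\square$

### A.6 Proof of Theorem 4: Upper Bound

We now use the parameters of the uniform case.

**Step 1: the truncated process.** We claim that
$$\Big\|\sup_{\|u\|\le\sigma}|Y(u)|\Big\|_{L^s}\lesssim H\lesssim V+J.\tag{14}$$
For fixed $w$, the map $u\mapsto f_u(w)$ is Lipschitz. Along a line with unit direction $e$, except at two points at most, its derivative is
$$\partial_ef_u=\zeta X_u\mathbf 1\{X_u<\Lambda\},\qquad\zeta=(w-u)\cdot e .$$
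For an integer $k\ge2$,
$$\mathbb E|\partial_ef_u|^k\le\Lambda^{k-2}\Big((4\sigma)^k\bar v+\mathbb E\big[|\zeta|^kX_u^2;|\zeta|>4\sigma\big]\Big).$$
Weighting the law of $w$ by $X_u^2$ gives $e^{\|u\|^2}$ times the law $N(2u,I_d)$, under which $\zeta$ is distributed as $u\cdot e+g$. By the Cauchy–Schwarz inequality, the last expectation is at most
$$e^{\sigma^2}\,\mathbb E\big[(\sigma+|g|)^k;|g|>3\sigma\big]\le e^{\sigma^2-9\sigma^2/4}(\sigma+\sqrt{2k})^k .$$
Since $\bar v\ge1/4$, we obtain $\mathbb E|\partial_ef_u|^k\le k!\,(C\sigma)^k\bar v\Lambda^{k-2}$. Apply (T3) to the derivatives and integrate along a segment. This gives
$$\|Y(u)-Y(u')\|_{L^s}\lesssim\sigma H\|u-u'\|\qquad(\|u\|,\|u'\|\le\sigma).$$

For $j\ge0$, let $T_j$ be a $2^{-j}/\sigma$-net of the ball of radius $\sigma$ with $|T_j|\le(3\cdot2^j\sigma^2)^d$. Since $s\ge4d\log\sigma\ge2d$, we have $|T_j|^{1/s}\lesssim2^{j/2}$. Join each point of $T_j$ to a nearest point of $T_{j-1}$. By continuity of $Y$ and (6), the left side of (14) is at most a constant times
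$$|T_0|^{1/s}H+\sum_{j\ge1}|T_j|^{1/s}2^{-j}H\lesssim H .$$

**Step 2: few features are truncated in any direction.** We claim that, for an absolute constant $K$, the following holds with probability at least $1-\delta/4$: every unit vector $\theta$ has fewer than $K$ indices $i$ with $w_i\cdot\theta>x$.

Put $h=G/(4\sqrt d)$ and take an $h$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(1+2/h)^d$. Lemma 7 gives $G\ge Q/(2r)\gtrsim d/r$, and then
$$\log|\mathcal N|\le d\log(1+Cr/\sqrt d)\lesssim Q .$$
For $\theta_0\in\mathcal N$, let
$$F(w)=\max\{w\cdot\theta:\|\theta\|=1,\ \|\theta-\theta_0\|\le h\}.$$
This function is convex and 1-Lipschitz, and $\mathbb EF\le h\,\mathbb E\|w\|\le G/4$. By (T2), (T1) and (3),
$$\Pr(F>x)\le\Psi(t+G/4)\le e^{-Q/32}/m .$$
A union bound over $\mathcal N$ and over sets of $K$ indices bounds the failure probability by $e^{CQ-KQ/32}$. For large $K$, this is at most $e^{-3Q}\le\delta/4$.

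**Step 3: conclusion.** By (4), $\max_i\|w_i\|\le r+\sigma^{-1}\log4$ with probability at least $1-\delta/4$. On this event, (5) gives $X_u(w_i)\le4\lambda(r)$ for all $i$ and all $\|u\|\le\sigma$. On the event of Step 2, (5) shows that each such $u$ has fewer than $K$ indices with $X_u(w_i)\ne f_u(w_i)$. Together with Lemma 6, this gives
$$\Pr\Big(\sup_{\|u\|\le\sigma}|Z(u)-1-Y(u)|\le B+4KJ\Big)\ge1-\delta/2.\tag{15}$$
By (14), (15) and Markov's inequality, $\sup_{\|u\|\le\sigma}|Z(u)-1|\lesssim B+V+J$ with probability at least $1-\delta$. Lemma 1 transfers this bound to all inputs. $\square$

### A.7 Proof of Theorem 4: Lower Bound

All inputs in this proof have $b=0$. Since $e_{\rm all}\ge e_{\rm fix}$, Theorem 2 settles the case $t<\sigma$. For $t\ge\sigma$, it gives
$$e_{\rm all}\gtrsim\min\{1,B+\sqrt{Lv/m}\}.\tag{16}$$

**The term $J$.** Define $r'$ by $\Pr(\|w\|>r')=8\delta/m$. Then $r'\ge t$, and $\lambda(r')\ge\lambda(r)/8$ by (4). Call $w_i$ special if $\|w_i\|>r'$. For a special $w_i$, rotate the symmetric pair with $h^2=\sigma/r'$ so that $u_+$ points along $w_i$. Choose the rotation as a measurable function of $w_i$ alone.

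Then $w_i\cdot z=0$ in (9), so (10) holds. Given $w_i$, the other features remain independent standard Gaussians. Define $E_i$ as in Step 1 of A.5, using this rotated pair. As before, $\Pr(E_i)\ge2\delta/m$ and $\Pr(E_i\cap E_l)\le(8\delta/m)^2$ for $i\ne l$. The union of the $E_i$ therefore has probability greater than $\delta$, and on it some input has error $\gtrsim\min\{1,J\}$. Hence $e_{\rm all}\gtrsim\min\{1,J\}$.

**The term $V$.** By this bound and (16), we may assume that $V\ge C_2(B+J)$ and $p\ge C_2L$ for a large constant $C_2$. In particular, $p$ is large, $d\log\sigma\ge p/2$, and (11) and (12) apply.

On the sphere of radius $\sigma$, a cap of Euclidean radius $1$ has normalized area at most $\sigma^{-(d-1)}$. A maximal 1-separated subset of the sphere thus has at least $\sigma^{d-1}\ge e^{p/4}$ points. Choose a subset $T$ of these points with $|T|=\lfloor e^{c_2p}\rfloor$, where $c_2=\min\{1,c_1\}/4$.

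The mean $\mathbb Ef_u$ is the same for all $u\in T$. By (12) and a union bound, with probability at least $1/2$ the vectors
$$\big(f_u(w_i)-\mathbb Ef_u\big)_{i\le m},\qquad u\in T,$$
have pairwise distances at least $\sqrt{c_1mv}$. Their coordinates are bounded in absolute value by $\Lambda$. The symmetrization inequality, (T5) and (11) give
$$2\,\mathbb E\max_{u\in T}|Y(u)|\ge\mathbb E\max_{u\in T}\Big|\frac1m\sum_i\epsilon_i\big(f_u(w_i)-\mathbb Ef_u\big)\Big|\gtrsim\min\Big\{\sqrt{\frac{pv}m},\frac v\Lambda\Big\}\gtrsim V .$$
By (14), the $L^2$ norm of $\max_T|Y|$ is $\lesssim V$. The Paley–Zygmund inequality now yields
$$\Pr\big(\max_T|Y|\ge c_3V\big)\ge c_3,$$
where $c_3>0$ does not depend on $C_2$ once $C_2$ is large. Take $C_2\ge8K/c_3$ and intersect with the event in (15). With probability at least $c_3-\delta/2$, some $u\in T$ satisfies $|Z(u)-1|\ge c_3V/2$. This probability exceeds $\delta$ for small $\delta_0$. Lemma 1 gives $e_{\rm all}\gtrsim\min\{1,V\}$. $\square$

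### A.8 Proof of Corollary 3

By Theorem 2, it suffices to show $B+V+J\le4\eta$ in the fixed case. Put
$$z=\sqrt{2\log(1/(\eta\delta))},\qquad\rho=\sqrt{2\log(m/\delta)}\ge r .$$
Then $M_1=\lambda(\sigma+z)/\eta$, and $m\ge M_1$ is equivalent to $\rho\ge\sigma+z$. Hence
$$J\le\frac{\lambda(\rho)}m=\frac{e^{-(\rho-\sigma)^2/2}}\delta\le\eta,\qquad B=\mathbb E[\lambda(g);g>t]\le\frac{\lambda(\rho)}m+\Psi(\rho-\sigma)\le2\eta .$$
If $m\ge M_2$, then $V\le\eta$ because $v\le e^{\sigma^2}$.

Suppose instead that $\eta\delta\ge e^{-2R^2}$, that is, $z\le\sigma$. Put $y=\sqrt{2\log m}\ge t$ and $y_0=\sqrt{2\log M_1}\le y$. Then $\sigma\le y_0\le\sigma+z\le2\sigma$. The function $\sigma^2-y^2/2-(2\sigma-y)_+^2/2$ is decreasing for $y\ge\sigma$, so
$$\frac vm\le e^{\sigma^2-y^2/2-(2\sigma-y)_+^2/2}\le e^{-(y_0-\sigma)^2}=\Big(\frac{\lambda(y_0)}{M_1}\Big)^2=\eta^2e^{-2\sigma(\sigma+z-y_0)} .$$
Since $(\sigma+z)^2-y_0^2=2L$, we have $\sigma+z-y_0\ge L/(2\sigma)$. Therefore $V^2\le\eta^2Le^{-L}\le\eta^2$. $\square$

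### A.9 Proof of Corollary 5

**(a)** The upper bound follows from Corollary 3. For the lower bound, take $m=\lfloor1/\Psi(\sigma+1)\rfloor\ge e^{(\sigma+1)^2/2}$. Then $B\ge\Psi(1)$, so Theorem 2 gives $e_{\rm fix}>\varepsilon$.

**(b)** The upper bound again follows from Corollary 3. Conversely, $e_{\rm fix}\le\varepsilon$ forces $J\lesssim\varepsilon$, that is, $m\gtrsim\lambda(r)/\varepsilon$. Now use $r\ge\Psi^{-1}(\delta)=\sqrt{2L}-o(1)$.

**(c)** As $m\to\infty$, both $t$ and $r$ equal $(1+o(1))\sqrt{2\log m}$. Thus $B$ and $J$ are $m^{-1+o(1)}$, while $v\to e^{4R^2}$. In both theorems, the error is therefore $\asymp e^{2R^2}\sqrt{p/m}$ for all large $m$.

**(d)** By (T1) and (T2),
$$\sqrt{d-1}\le r\le\sqrt d+\sqrt{2\log(m/\delta)} .$$
Fix $\gamma\in(0,1)$. If $\log m\le(1-\gamma)\sigma\sqrt d$, then
$$\log J\ge\sigma\sqrt{d-1}-\sigma^2/2-\log m\to\infty,$$
so $e_{\rm all}>\varepsilon$ by Theorem 4.

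If $\log m\ge(1+\gamma)\sigma\sqrt d$, then $\sigma^2$ and $\log p$ are $o(\log m)$, uniformly over such $m$. Hence $B\to0$ and $V^2\le pe^{\sigma^2}/m\to0$. Also
$$\log J\le\sigma\sqrt d+\sigma\sqrt{2\log(m/\delta)}-\log m\to-\infty .$$
By Theorem 4, $e_{\rm all}\to0$ uniformly over such $m$. $\square$
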